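# Calendar Leakage: The Sample Complexity of Characteristic-Based Portfolio Sorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-learned portfolio sorts are fitted with thousands of parameters on a few hundred months of strongly correlated returns. We determine how much data this requires. We assume that characteristics are independent across firms given an aggregate state, and that returns are bounded but otherwise arbitrary within each month. We first prove that returns then always have a characteristic-based factor representation whose residual is less risky than independent coin flips. The comparison holds simultaneously for all portfolios and all convex losses, with a sharp constant. We then consider $n$ stocks, $T$ independent months, $e^V$ candidate scores, and a given volatility floor. The Sharpe ratio lost to estimation is at most of order $D_T\log^2T+\sqrt{V/(nT)}$. The *calendar leakage* $D_T$ measures how well one firm's characteristics reveal the date, and it involves neither returns nor the model. For sufficiently large classes, we prove a lower bound that matches up to the logarithm, separately for every law of characteristics that includes one independent uniform coordinate.

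**JEL Classification:** G11, G12, C14, C45, C58

**Keywords:** Portfolio sorts, Sharpe ratio, factor structure, sample complexity, machine learning

---

## 1 Introduction

How many months of data does an investor need to learn a good sorting rule? Bell, Kakhbod, Lettau, and Nazemi (2026) train AlphaGlass, an additive neural score of 91 characteristics, on 120 months. Its decile portfolio has a monthly Sharpe ratio of 0.54 in sample and 0.47 out of sample. Their oracle inequality bounds the estimation loss by a Rademacher complexity of monthly portfolio returns, and they conclude that the time series must be long relative to the complexity of the model. For a class of log-size $V$, the covering argument that they point to gives a loss of order $\sqrt{V/T}$. This is uninformative when $V>T$, and it does not improve with the number of stocks $n$.

One would like to count all $nT$ stock-months, but there are two obstacles. Returns in the same month depend on each other in unknown ways. In addition, the distribution of characteristics changes over time, so a flexible model may learn to recognize individual months and memorize what happened in them.

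We show that only the second obstacle is costly, and we identify its cost. Up to a logarithmic factor, the worst-case estimation loss for large classes is

$$D_T+\sqrt{\frac{V}{nT}}. \tag{1}$$

The calendar leakage $D_T$ lies between $T^{-1/2}$ and $1$ and depends only on the law of the characteristics. Model complexity is charged against stock-months, however strongly returns are correlated.

The paper makes three contributions. First, we prove a representation theorem (Theorem 1). Every cross section of bounded returns splits into a random function of characteristics and a residual that is dominated, in convex order, by independent noise. The theorem holds for every $n$, and one splitting serves all portfolios at once.

Second, we prove the upper bound in (1) for hard quantile sorts, under the Sharpe ratio and under mean-variance utility (Theorem 2). Sorts are nonlinear because their breakpoints are reset each month. The main step is an entropy bound for the systematic returns of *all* measurable sorts, without any smoothness or dimension condition.

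Third, we prove that no procedure can improve either term (Theorem 3). The lower bound holds for each given law of characteristics, subject to one mild condition. Hence $D_T$ measures the difficulty of the learning problem itself.

In portfolio choice, estimation risk is usually expressed through the ratio of parameters to months (Kan and Zhou, 2007; Didisheim et al., 2023). Cattaneo et al. (2020) analyze sorts on given characteristics as nonparametric estimators, whereas our sorting variable is learned. Barendse and Cheng (2026) derive rates for pooled neural forecasts. Their sample size is $T$ under unrestricted cross-sectional dependence and $nT$ under independence, and they stress that common features limit the gains from pooling. Our results describe the range between these cases for portfolio choice.

In statistics, Yang (2001) shows that class size and error dependence affect minimax regression rates separately when the errors are independent of the regressors. That independence excludes factor loadings that vary with characteristics. Two-level bounds also appear in multi-task learning (Baxter, 2000), where the across-task term retains a capacity of the class.

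Characteristic-based factor structure with weakly dependent residuals is an assumption in Connor et al. (2012) and Kelly et al. (2019). Chamberlain and Rothschild (1983) and Al-Najjar (1998) obtain second-moment decompositions in infinite markets. If characteristics *and returns* are independent across firms given common shocks, as in Andrews (2005), a factor representation is immediate. Theorem 1 needs no such condition on returns.

Two proof ideas come from other fields. The duality step in Theorem 1 follows the proofs of the dense model theorem by Reingold et al. (2008) and Gowers (2010), which approximate relative to a fixed family of tests. The entropy bound combines the boosting construction of Trevisan et al. (2009) with the idea of counting updates to bound covering numbers (Zhang, 2002). To our knowledge, the convex-order representation and the characterization (1) are new.

Section 2 sets up the problem, Section 3 states the theorems, Section 4 discusses their implications and limits, and Section 5 concludes. All proofs are in Appendix A.

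## 2 Methodology

### 2.1 Sorted portfolios

In month $t=1,\dots,T$, stock $l=1,\dots,n$ has characteristics $x_{l,t}\in\mathcal X$ and subsequent return $r_{l,t}$. All spaces are standard Borel. Fix $q\in(0,1/2)$ such that $k=qn$ is an integer. Throughout, $C$ and $c$ denote positive constants that depend only on $q$.

A *score* is a measurable function $s:\mathcal X\to\mathbb R$. Its portfolio return $\pi_t(s)$ is the average return of the $k$ stocks with the highest scores minus that of the $k$ stocks with the lowest scores. We write $\mu(s)$, $\sigma^2(s)$, and $\mathrm{SR}(s)=\mu(s)/\sigma(s)$ for its population mean, variance, and Sharpe ratio. Hats denote sample versions with divisor $T$.

The investor chooses from a finite class $\mathcal S$ with $\log|\mathcal S|\le V$. The class needs no other structure. For example, all models that can be stored in a given number of bits form a class with $V$ proportional to that number.

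### 2.2 Assumptions

Let $z_t$ be an aggregate state, which need not be observed, and put $Z_t=(z_t,(x_{l,t},r_{l,t})_{l\le n})$.

- **Assumption A1 (Stationarity).** The process $(Z_t)$ is strictly stationary with $\beta$-mixing coefficients $\beta(b)$.
- **Assumption A2 (Bounded returns).** $|r_{l,t}|\le R$.
- **Assumption A3 (Sampling of characteristics).** Given $z_t$, the vectors $x_{1,t},\dots,x_{n,t}$ are independent. We write $Q_t=Q_{z_t}$ for the average of their conditional laws.
- **Assumption A4 (No ties).** Almost surely, each $s\in\mathcal S$ has a continuous distribution under $Q_t$.

Assumptions A1 and A2 are also made by Bell et al. (2026). Assumption A4 can be arranged by appending an independent uniform coordinate that breaks ties. The substantive addition is A3, which concerns characteristics only. Returns may depend on each other, on the state, and on the characteristics of every firm in any way.

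### 2.3 Calendar leakage

Let $Q_1,\dots,Q_T$ have densities $g_1,\dots,g_T$ with respect to a measure $\nu$, for instance their sum. Set

$$\|Q_{1:T}\|=\int\Big(\sum_{t=1}^Tg_t^2\Big)^{1/2}d\nu .$$

This number does not depend on $\nu$ and lies in $[\sqrt T,T]$. The *calendar leakage* is

$$D_T=\frac1T\,\mathbb E\|Q_{1:T}\|, \tag{2}$$

where the states are drawn independently from their stationary law. The quantity $\log(\|Q_{1:T}\|^2/T)$ is the order-two information radius of Sibson (1969).

To interpret (2), label each month by a fair coin. Then try to guess the label from the characteristics of one random firm in a random month. By Khintchine's inequality, the expected advantage of the best classifier over chance is within a universal factor of $D_T$. Some examples follow.

- *Stable characteristics:* If $Q_t$ is constant, then $D_T=T^{-1/2}$.
- *Regimes:* If $Q_t$ takes at most $\Lambda$ values, then $D_T\le\sqrt{\Lambda/T}$.
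- *A common factor:* Let $x_{l,t}=\sqrt\rho\,z_t+\sqrt{1-\rho}\,v_{l,t}$, with independent standard normal variables and $\rho<1$. Jensen's inequality gives $\sqrt T D_T\le\int(\mathbb Eg_t^2)^{1/2}dx=\{(1+\rho)/(1-\rho)\}^{1/4}$.
- *A macroeconomic input:* If one coordinate is common to all firms and continuously distributed, the $Q_t$ are mutually singular and $D_T=1$.

## 3 Theoretical properties

We begin with a single month and drop the index $t$. Here and below, $\xi$ with any subscripts denotes independent fair signs that are independent of the data.

**Theorem 1 (Every cross section has a factor representation)**
*Under A2 and A3, there is a measurable function $h(Z,x)$ with $|h|\le R$ that has the following property. For any bounded measurable $w(z,x)$ with values in any $\mathbb R^J$, define the residual*

$$e(w)=\frac1n\sum_{l=1}^nr_l\,w(z,x_l)-\int h(Z,x)\,w(z,x)\,Q_z(dx).$$

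*Then, for every convex $\Phi:\mathbb R^J\to\mathbb R$,*

$$\mathbb E\,\Phi\big(e(w)\big)\le\mathbb E\,\Phi\Big(\frac{2R}n\sum_{l=1}^n\xi_l\,w(z,x_l)\Big). \tag{3}$$

*For every $n$, the constant $2$ is the smallest possible.*

We write $h_t=h(Z_t,\cdot)$. The theorem has three consequences.

- *Factor structure:* If $Q_t=Q$ is constant, the principal components of $h_t$ in $L^2(Q)$ are factors whose loadings are functions of characteristics. There may be infinitely many, but their variances sum to at most $R^2$.
- *No residual premium:* Linear choices of $\Phi$ give $\mathbb Ee(w)=0$.
- *Diversification under search:* A maximum over portfolios is convex. Mining the residuals is therefore no more profitable, in expectation, than mining independent returns of size $2R$.

The next result bounds the estimation loss for sorts.

**Theorem 2 (Oracle inequality for sorted portfolios)**
*Assume A1–A4. Let $\delta\in(0,1)$, let $b\ge1$ be an integer with $m=\lfloor T/b\rfloor\ge2$, and set*

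$$\varepsilon=C\left(D_m\log^2m+\sqrt{\frac V{nm}}+\sqrt{\frac{\log(2b/\delta)}m}\right). \tag{4}$$

*With probability at least $1-\delta-T\beta(b)$, the following statements hold.*

1. *Uniform accuracy: For all $s\in\mathcal S$,*
$$|\hat\mu(s)-\mu(s)|\le R\varepsilon,\qquad|\hat\sigma^2(s)-\sigma^2(s)|\le R^2\varepsilon .$$
2. *Mean-variance utility: For any $\gamma\ge0$, a maximizer of $\hat\mu-\frac\gamma2\hat\sigma^2$ has population utility within $(2R+\gamma R^2)\varepsilon$ of the best in $\mathcal S$.*
3. *Sharpe ratio: Let $\sigma_0>0$ satisfy $\varepsilon\le\sigma_0^2/(4R^2)$. Suppose that $s^\star$ maximizes $\mathrm{SR}$ subject to $\sigma\ge\sigma_0$, and let $\hat s$ maximize $\widehat{\mathrm{SR}}$ subject to $\hat\sigma^2\ge\sigma_0^2/2$. Then*
$$\mathrm{SR}(s^\star)-\mathrm{SR}(\hat s)\le\frac{8R}{\sigma_0}\Big(1+\frac R{\sigma_0}|\mathrm{SR}(s^\star)|\Big)\varepsilon .$$

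For independent months, $b=1$ gives the rate (1) up to $\log^2T$. Part 1 is uniform over the class, so it applies to the output of any training method. This includes gradient descent through a soft mask, followed by pruning and a hard sort. Part 3 places the volatility floor on the benchmark and on the optimizer. Other sorts in the class may have arbitrarily small volatility.

It remains to ask whether a better procedure could avoid either term.

**Theorem 3 (Lower bound for each law of characteristics)**
*Fix any law of states and characteristics under which months are i.i.d. and characteristics are i.i.d. given the state. Suppose that $x=(y,u)$, where $u$ is uniform on $[0,1]$ and independent of $(y,z)$. Let $T\ge1$, $0<\sigma_0\le R/2$, and $k\ge(120R/\sigma_0)^2$.*

*There is a finite $V_0\ge1$, which does not depend on $n$, such that for every $V\ge V_0$ there are a class $\mathcal S$ with $\log|\mathcal S|\le V$ and a finite family of return distributions with the following properties.*

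1. *Each member of the family satisfies A1–A4. In each, all $s\in\mathcal S$ have $\sigma(s)\ge\sigma_0$ and $|\mathrm{SR}(s)|\le\sigma_0/R$.*
2. *For any rule that selects $\hat s\in\mathcal S$ from $Z_1,\dots,Z_T$, there is a member of the family under which, with probability at least $1/10$,*
$$\max_{s\in\mathcal S}\mathrm{SR}(s)-\mathrm{SR}(\hat s)\ge c\,\frac R{\sigma_0}\min\left\{D_T+\sqrt{\frac V{nT}},\ \frac{\sigma_0^2}{R^2}\right\}.$$

*For $1\le V<V_0$, the same holds without the term $D_T$.*

In these economies, the bound in Theorem 2(3) is at most $16R\varepsilon/\sigma_0$. On the range where that bound applies, the two theorems therefore agree up to $\log^2T$. The agreement covers the dependence on $n$, $T$, $V$, $R/\sigma_0$, and the law of characteristics.

## 4 Economic insights

**Complexity should be compared with the number of stocks.** If $V\le n$, the second term in (1) is at most the first. With stable characteristics, choosing among $e^n$ sorts is then no harder, up to logarithms, than choosing between two. The sample of Bell et al. (2026) has about 6,300 stocks per month and 120 training months, so the two standards of comparison are far apart.

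**Preprocessing can act as regularization.** In the common-factor example, replacing the characteristic by its within-month population percentile lowers $D_T$ to its minimum $T^{-1/2}$. In general, percentiles remove variation in continuous marginal distributions and leave only variation in the copula. A macroeconomic input works in the opposite direction. When $D_T=1$, Theorem 3 shows that no number of stocks protects all large classes from estimation loss.

Appendix A.2 extends Theorem 2 to inputs that are sample ranks, as in AlphaGlass. It also gives a version without logarithms for infinite classes of unsorted portfolio policies.

**Limits of the results.** We do not know whether the factor $\log^2T$ is needed. Returns must be bounded, and persistent characteristics require a large $b$, as they do in Bell et al. (2026). The lower bound is a worst case over classes of a given size, so a small or smooth class may be unable to exploit all of the calendar leakage. We do not address computation, and our constants are not meant to certify a particular backtest.

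## 5 Conclusion

Once characteristics are conditionally independent across firms, a characteristic-based factor structure holds for every bounded return distribution. The residuals can be overfitted only at the rate of $nT$ independent observations. The systematic part can be overfitted only to the extent measured by the calendar leakage, whatever the model. Together, these two effects determine the worst-case data requirement of large classes of learned sorts, up to a logarithmic factor.

---

# Appendix

## A Theoretical results

### A.1 Proofs of theorems in Section 3

We use the following standard facts.

- **(F1) Minimax** (Fan, 1953). Let $\mathcal H$ be a weakly compact convex subset of a Hilbert space and let $\mathcal P$ be convex. If a real function $L(h,p)$ is convex and weakly lower semicontinuous in $h$ and concave in $p$, then $\min_h\sup_pL=\sup_p\min_hL$.
- **(F2) Chaining** (Wainwright, 2019, Chapter 5). Give $\mathbb R^m$ the norm $(m^{-1}\sum_t a_t^2)^{1/2}$. If $A$ lies in the ball of radius $M$ and has covering numbers $\mathcal N(v)$, then for $0<v_0\le M$,
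$$\mathbb E\sup_{a\in A}\Big|\frac1m\sum_t\xi_ta_t\Big|\le Cv_0+\frac C{\sqrt m}\int_{v_0}^M\sqrt{\log(2\mathcal N(v))}\,dv .$$
- **(F3) Uniform deviations** (Wainwright, 2019, Chapters 4–5). For i.i.d. data and a class of functions bounded by $M$, let $\mathfrak R=\mathbb E\sup_f|m^{-1}\sum_t\xi_tf(Z_t)|$. The largest deviation of a sample mean from its expectation has mean at most $2\mathfrak R$. It exceeds $2\mathfrak R+M\sqrt{2\log(1/\delta)/m}$ with probability at most $\delta$. The class of squares $f^2$ has complexity at most $4M\mathfrak R$.
- **(F4) Sub-Gaussian sums** (Vershynin, 2018, Chapter 2). Let $\|Y\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Y^2/a^2}\le2\}$, which is a norm. If $Y_1,\dots,Y_m$ are independent with norms at most $a$, their centered average has norm at most $Ca/\sqrt m$. Its absolute value exceeds $Ca\sqrt{\log(2/\delta)/m}$ with probability at most $\delta$.
- **(F5) Mixing** (Yu, 1994). Under A1, the law of $m$ observations spaced $b$ months apart is within total variation distance $(m-1)\beta(b)$ of the law of $m$ independent copies.

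#### Proof of Theorem 1

*Proof.* Let $\mathcal H$ be the set of functions with $|h|\le R$ in $L^2$ of the measure $\mathbb P(dZ)Q_z(dx)$. This set is convex and weakly compact. Write $e_h(w)$ for the residual formed with $h$. For a pair $(w,\Phi)$, let $G(h)$ be the left side of (3) minus the right side.

All arguments of $\Phi$ lie in a fixed ball, on which $\Phi$ is Lipschitz. Thus $G$ is convex and norm continuous, hence weakly lower semicontinuous. Steps 1 and 2 show that $\min_hG(h)\le0$ for each pair.

*Step 1: Duality.* On the ball, $\Phi$ is a uniform limit of maxima of finitely many affine functions. We may therefore assume that $\Phi(v)=\max_{i\le I}(a_i^\top v-c_i)$. For a probability vector $p$, put $u_p=\sum_ip_ia_i^\top w$ and $c_p=\sum_ip_ic_i$. Suppressing the argument $z$,

$$\mathbb E\Phi(e_h(w))=\sup_{p(\cdot)}\mathbb E\Big[\frac1n\sum_lr_lu_{p(Z)}(x_l)-\int h(Z,\cdot)\,u_{p(Z)}\,dQ_z-c_{p(Z)}\Big],$$

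where $p(\cdot)$ ranges over measurable maps into the simplex. The expectation is affine in $p(\cdot)$, and it is affine and weakly continuous in $h$. By (F1), we may choose $h$ after $p(\cdot)$.

Take $h(Z,x)=R\operatorname{sign}u_{p(Z)}(x)$, and use $r_lu_p(x_l)\le R|u_p(x_l)|$. Since $Q_z$ is the average of the conditional laws of the $x_l$,

$$\min_h\mathbb E\Phi(e_h(w))\le\mathbb E\max_p\Big[\frac Rn\sum_l\big(|u_p(x_l)|-\mathbb E[|u_p(x_l)|\mid z]\big)-c_p\Big]. \tag{A.1}$$

The right side no longer involves returns.

*Step 2: Comparison with coin flips.* Given $z$, let $(x_l')$ be an independent copy of $(x_l)$. By A3, swapping any $x_l$ with $x_l'$ preserves the joint law. Jensen's inequality then bounds the right side of (A.1) by

$$\mathbb E\max_p\Big[\frac Rn\sum_l\xi_l\big(|u_p(x_l)|-|u_p(x'_l)|\big)-c_p\Big]\le\mathbb E\max_p\Big[\frac{2R}n\sum_l\xi_l|u_p(x_l)|-c_p\Big].$$

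For the last inequality, split the maximum into two parts with offset $c_p/2$ each.

We remove the absolute values by the contraction argument of Ledoux and Talagrand (1991). For bounded functions $A$ and $v$ of $p$,

$$\sup(A+|v|)+\sup(A-|v|)\le\sup_{p,p'}\big\{A(p)+A(p')+|v(p)-v(p')|\big\}=\sup(A+v)+\sup(A-v).$$

Apply this to one sign $\xi_l$ at a time, conditionally on everything else. The bound becomes $\mathbb E\max_p[\frac{2R}n\sum_l\xi_lu_p(x_l)-c_p]$, which is the right side of (3).

*Step 3: One function for all pairs.* Consider finitely many pairs, with functionals $G_1,\dots,G_L$. A convex combination $\sum_i\lambda_iG_i$ is the functional of a single pair, obtained by stacking the weights and combining the convex functions. By (F1) and Steps 1–2,

$$\min_h\max_iG_i(h)=\sup_\lambda\min_h\sum_i\lambda_iG_i(h)\le0 .$$

The weakly closed sets $\{G\le0\}$ thus have the finite intersection property. By compactness, some $h$ belongs to all of them.

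*Step 4: The constant.* Let the $x_l$ be i.i.d. uniform on $[0,1]$ and let $r_l=R$. Suppose that (3) holds with $a$ in place of $2$. Taking $w=1$ and linear $\Phi$ forces $h=R$ almost everywhere.

Now take $w=1_{[0,v]}$ with $0<v<1/n$, and $\Phi=|\cdot|$. The residual has mean zero and is negative only when no $x_l$ lies in $[0,v]$. The left side of (3) is therefore $2Rv(1-v)^n$, and the right side is at most $aRv$. Letting $v\downarrow0$ gives $a\ge2$. $\square$

#### Proof of Theorem 2

Let $c_t(s,u)$ be the lower $u$-quantile of $s$ under $Q_t$. Define the population weights and the systematic return by

$$w_{s,t}(x)=\frac{1\{s(x)>c_t(s,1-q)\}-1\{s(x)\le c_t(s,q)\}}q,\qquad F_t(s)=\int h_t\,w_{s,t}\,dQ_t .$$

**Lemma 1 (Complexity of all sorts).** *Fix $m\ge2$, probability measures $Q_1,\dots,Q_m$, and measurable functions $|h_t|\le R$. Let $N=\|Q_{1:m}\|$. Then*

$$\mathbb E_\xi\sup_s\Big|\frac1m\sum_{t=1}^m\xi_tF_t(s)\Big|\le CR\,\frac Nm\log^2m,$$

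*where the supremum is over all scores that are continuously distributed under each $Q_t$.*

*Proof. Step 1: Reference measure and bins.* Let $Q$ be the probability measure with density $N^{-1}(\sum_tg_t^2)^{1/2}$ with respect to $\nu$. From now on, write $g_t=dQ_t/dQ$, so that $\sum_tg_t^2=N^2$ almost everywhere. Fix $\alpha\in(0,1]$ and put

$$\Lambda_t=\int g_t^2\,dQ,\qquad\alpha_t=\frac{\alpha\sqrt{m\Lambda_t}}N,\qquad K=\lceil m/\alpha^2\rceil .$$

Then $m^{-1}\sum_t\alpha_t^2=\alpha^2$.

Each score $s$ is continuously distributed under $Q$. It therefore splits $\mathcal X$ into $K$ consecutive quantile bins of $Q$-mass $1/K$. Let $j_s(x)\in\{1,\dots,K\}$ be the bin of $x$. By Cauchy–Schwarz and $N\le m$, every bin has $Q_t$-mass at most $\sqrt{\Lambda_t/K}\le\alpha_t$.

*Step 2: A short description of each score.* The *tests of month $t$* are the $4K$ functions

$$\phi(x,j)=\pm g_t(x)1\{j\le i\},\qquad\phi(x,j)=\pm R^{-1}h_t(x)g_t(x)1\{j\le i\},\qquad i=1,\dots,K.$$

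For a probability kernel $p(j|x)$, write $\langle\phi,p\rangle=\int\sum_j\phi(x,j)p(j|x)\,Q(dx)$. Let $p_s$ be the kernel that puts all its mass on $j_s(x)$.

Start from $p\equiv1/K$. As long as some test $\phi$ of some month $t$ satisfies $\langle\phi,p_s-p\rangle>\alpha_t$, choose one such test. Multiply $p(j|x)$ by $e^{\eta_t\phi(x,j)}$, where $\eta_t=4\alpha_t/\Lambda_t$, and renormalize over $j$.

The potential $-\int\log p(j_s(x)|x)\,dQ$ is nonnegative and starts at $\log K$. For fixed $x$, the values $\phi(x,\cdot)$ lie in an interval of length $g_t(x)$. By Hoeffding's lemma, one update lowers the potential by

$$\eta_t\langle\phi,p_s\rangle-\int\log\sum_jp(j|x)e^{\eta_t\phi(x,j)}\,dQ\ \ge\ \eta_t\langle\phi,p_s-p\rangle-\frac{\eta_t^2\Lambda_t}8\ >\ \frac{2\alpha_t^2}{\Lambda_t}=\frac{2m\alpha^2}{N^2}.$$

The procedure thus stops after at most $L=N^2\log K/(2m\alpha^2)$ updates. The final kernel is determined by the list of tests used, and there are at most $(1+4mK)^L$ lists.

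*Step 3: The list nearly determines the returns.* Suppose that $s$ and $s'$ produce the same list. Then $|\langle\phi,p_s-p_{s'}\rangle|\le2\alpha_t$ for every test of month $t$. Put

$$H_t(s,u)=\int_{s\le c_t(s,u)}h_t\,dQ_t .$$

For $u\in\{q,1-q\}$, choose $i$ with $|Q_t(j_s\le i)-u|\le\alpha_t$. The first kind of test gives $|Q_t(j_{s'}\le i)-u|\le3\alpha_t$. Lower sets of one score are nested, so

$$\Big|H_t(s,u)-\int_{j_s\le i}h_t\,dQ_t\Big|\le R\alpha_t,\qquad\Big|H_t(s',u)-\int_{j_{s'}\le i}h_t\,dQ_t\Big|\le3R\alpha_t .$$

By the second kind of test, the two integrals over bins differ by at most $2R\alpha_t$. Hence $|H_t(s,u)-H_t(s',u)|\le6R\alpha_t$. Since

$$qF_t(s)=\int h_t\,dQ_t-H_t(s,1-q)-H_t(s,q),$$

we obtain $|F_t(s)-F_t(s')|\le12R\alpha_t/q$.

*Step 4: Chaining.* Choose one score for each list that occurs. In the norm of (F2), the set of vectors $(F_t(s))_{t\le m}$ then satisfies

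$$\log\mathcal N(12R\alpha/q)\le\frac{N^2}{2m\alpha^2}\log K\,\log(1+4mK).$$

Apply (F2) with $M=2R$ and $v_0=2R/m$. On this range $K\le Cm^3$. Since $N\ge\sqrt m$, it follows that $\sqrt{\log(2\mathcal N(v))}\le CRN\log m/(v\sqrt m)$. Integrating over $v$ proves the lemma. $\square$

**Lemma 2 (Residual of a sort).** *Under A2–A4, with $h_t$ from Theorem 1, each $s\in\mathcal S$ satisfies $\|\pi_t(s)-F_t(s)\|_{\psi_2}\le CR/\sqrt n$.*

*Proof.* Let $\pi_t^\circ(s)=n^{-1}\sum_lr_{l,t}w_{s,t}(x_{l,t})$. Apply (3) with $\Phi(v)=e^{v^2/a^2}$, and apply (F4) to the signs conditionally on the data. This gives $\|\pi^\circ_t(s)-F_t(s)\|_{\psi_2}\le CR/\sqrt n$.

Let $k^H$ and $k^L$ count the stocks with positive and negative population weights. The actual long leg and the set of stocks with positive population weight are nested, so they differ in $|k^H-k|$ stocks. The short leg is analogous. Thus

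$$|\pi_t(s)-\pi_t^\circ(s)|\le\frac Rk\big(|k^H-k|+|k^L-k|\big). \tag{A.2}$$

Given $z_t$, each count is a sum of $n$ independent indicators and has mean $qn=k$. By (F4), the right side of (A.2) has $\psi_2$-norm at most $CR/\sqrt n$. $\square$

*Proof of the theorem.* First consider $m$ independent months. By Lemma 1, the class $\{F_t(s):s\in\mathcal S\}$ has Rademacher complexity at most $CRD_m\log^2m$. It is bounded by $2R$. By (F3), with probability at least $1-\delta/(2b)$, the sample means of $F_t(s)/R$ and $F_t(s)^2/R^2$ are all within

$$C\big(D_m\log^2m+\sqrt{\log(2b/\delta)/m}\big)$$

of their expectations.

Next, $|\pi_t^2-F_t^2|\le4R|\pi_t-F_t|$. By Lemma 2, both $(\pi_t-F_t)/R$ and $(\pi_t^2-F_t^2)/R^2$ have $\psi_2$-norm at most $C/\sqrt n$. They are functions of $Z_t$, and hence independent across months. Apply (F4) and a union bound over $\mathcal S$. With probability at least $1-\delta/(2b)$, their sample means are all within

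$$C\sqrt{\frac{V+\log(2b/\delta)}{nm}} \tag{A.3}$$

of their expectations. Adding the two bounds controls the first two moments of $\pi_t(s)$.

Under A1, split the first $mb$ months into $b$ residue classes modulo $b$. By (F5), the bounds hold in all classes with probability at least $1-\delta-T\beta(b)$. Average over the classes. The remaining $T-mb$ months change the two sample moments by at most $4R/m$ and $4R^2/m$. Finally, $|\hat\mu^2-\mu^2|\le4R|\hat\mu-\mu|$. This proves part 1.

For part 2, sample and population utility differ by at most $(R+\gamma R^2/2)\varepsilon$ for every score. The loss of a sample maximizer is at most twice this amount.

For part 3, note that $\hat\sigma^2(s^\star)\ge3\sigma_0^2/4$, so $s^\star$ satisfies the sample constraint. Every score that satisfies it has $\sigma\ge\sigma_0/2$, and

$$|\widehat{\mathrm{SR}}-\mathrm{SR}|\le\frac{|\hat\mu-\mu|}{\hat\sigma}+|\mathrm{SR}|\frac{|\hat\sigma^2-\sigma^2|}{\hat\sigma(\hat\sigma+\sigma)}\le\frac{2R\varepsilon}{\sigma_0}+|\mathrm{SR}|\frac{2R^2\varepsilon}{\sigma_0^2}.$$

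Let $\Delta=\mathrm{SR}(s^\star)-\mathrm{SR}(\hat s)$, which we may assume to be positive. Then $|\mathrm{SR}(\hat s)|\le|\mathrm{SR}(s^\star)|+\Delta$, and the optimality of $\hat s$ gives

$$\Delta\le\frac{4R\varepsilon}{\sigma_0}+\frac{2R^2\varepsilon}{\sigma_0^2}\big(2|\mathrm{SR}(s^\star)|+\Delta\big).$$

The coefficient of $\Delta$ on the right is at most $1/2$. Rearranging proves part 3. $\square$

#### Proof of Theorem 3

*Proof.* We use Assouad's method (Tsybakov, 2009).

*Step 1: Two designs.* A design consists of a partition $C_1,\dots,C_J$ of the space of $y$, functions $\kappa_j(z)\in[0,1]$, and an integer $I$. Write $j(y)$ for the cell of $y$, and set

$$p_j(z)=Q_z(y\in C_j),\qquad d=\sum_j\mathbb E[p_j(z)\kappa_j(z)].$$

In *Design I*, take $J=1$, $I=\lfloor V\rfloor$, and $\kappa_1=\min\{1,\sqrt{I/(kT)}\}$. Since $I\ge V/2$ and $k\le n/2$, we have $d\ge\min\{1,\sqrt{V/(nT)}\}$.

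For *Design II*, put $P_j=(\sum_{t\le T}p_j(z_t)^2)^{1/2}$. Take a refining sequence of finite partitions that generates the Borel sets. Along it, $\sum_jP_j$ increases to $\|Q_{1:T}\|$, by the triangle inequality and martingale convergence. The coordinate $u$ does not affect this norm. By monotone convergence, some partition has $T^{-1}\sum_j\mathbb EP_j\ge D_T/2$. Fix it, and with $0/0=0$ define

$$\kappa_j(z)=\mathbb E\big[p_j(z_1)/P_j\mid z_1=z\big].$$

Jensen's inequality and the symmetry among months give

$$\mathbb E\kappa_j^2\le\frac1T,\qquad\mathbb E[p_j\kappa_j]=\frac{\mathbb EP_j}T. \tag{A.4}$$

Hence $d\ge D_T/2$. Take $I=\lceil(30R/\sigma_0)^2\rceil$ and $V_0=JI$.

If $V\ge V_0$, use the design with the larger $d$. Otherwise use Design I. In both cases, set

$$\bar\sigma=2\sigma_0,\qquad\lambda=\min\Big\{\frac13,\frac{\bar\sigma^2}{3600R^2d}\Big\}.$$

*Step 2: Scores and returns.* Let $A_0=[0,q/2)\cup(1-q/2,1]$. Divide $[q/2,q)$ into $I$ equal intervals. For $i\ge1$, let $A_i$ be the union of the $i$th interval and its image under $u\mapsto1-u$. For $a\in\{\pm1\}^{J\times I}$, define

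$$s_a(y,u)=\begin{cases}1-u,&u\in A_i\text{ for some }i\ge1\text{ and }a_{j(y),i}=-1,\\u,&\text{otherwise.}\end{cases}$$

These scores form $\mathcal S$, and $\log|\mathcal S|\le JI\le V$. Each score is uniformly distributed and independent of $(y,z)$.

The return distributions are indexed by $\theta\in\{\pm1\}^{J\times I}$. In each month, draw a fair sign $\zeta$ independently of everything else, and set

$$r_l=\operatorname{sign}(u_l-\tfrac12)\times\begin{cases}\bar\sigma\zeta,&u_l\in A_0,\\R\,\eta_{l,j(y_l),i},&u_l\in A_i,\ i\ge1,\\0,&\text{otherwise.}\end{cases}$$

Given $z$, the signs $\eta_{l,j,i}$ are independent of the characteristics, are independent across pairs $(j,i)$, and have mean $\lambda\kappa_j(z)\theta_{j,i}$. In Design I they are also independent across stocks. In Design II they do not depend on $l$. Assumptions A1–A4 hold.

*Step 3: Means.* Define

$$\varrho(a)=\frac1{dI}\sum_{j,i}\mathbb E[p_j\kappa_j]\,a_{j,i}\theta_{j,i}\in[-1,1].$$

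Each $A_i$ with $i\ge1$ has length $q/I$, so $\mathbb E\pi^\circ(s_a)=\lambda dR\varrho(a)$.

Given the state and all characteristics, the mean of $r_l$ is at most $\lambda R\kappa_{j(y_l)}(z)$ in absolute value. This bound has expectation $\lambda dR$. The differences between the stock weights in $\pi$ and $\pi^\circ$ depend only on the scores, so they are independent of $(z,y_1,\dots,y_n)$. As in (A.2), their expected $\ell_1$-norm is at most $2/\sqrt k\le1/120$. Therefore

$$|\mu(s_a)-\lambda dR\varrho(a)|\le\lambda dR/120. \tag{A.5}$$

*Step 4: Volatilities.* Write

$$\pi^\circ(s_a)=\bar\sigma\zeta\,\frac{k_0}k+\frac Rk\sum_lY_l .$$

Here $k_0\sim\mathrm{Bin}(n,q)$ counts the stocks with $u_l\in A_0$. The variable $Y_l$ equals $a_{j,i}\eta_{l,j,i}$ if $(y_l,u_l)\in C_j\times A_i$ with $i\ge1$, and zero otherwise.

We have $\mathbb EY_l^2=q$. Let $\iota=0$ in Design I and $\iota=1/I$ in Design II. Two given stocks use the same variable $\eta$ with probability at most $q^2\iota$. Otherwise their variables are conditionally independent. Since $\lambda\sum_jp_j\kappa_j\le1$, for $l\ne l'$,

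$$|\mathbb EY_lY_{l'}|\le q^2\,\mathbb E\Big(\lambda\sum_jp_j\kappa_j\Big)^2+q^2\iota\le q^2(\lambda d+\iota).$$

Combining this with (A.2) and $\bar\sigma\le R$ gives

$$\|\pi(s_a)-\bar\sigma\zeta\|_{L^2}\le\frac{4R}{\sqrt k}+R\sqrt{\lambda d}+R\sqrt\iota\le\frac{\bar\sigma}{20},$$

because each of the three terms is at most $\bar\sigma/60$. Hence $|\sigma(s_a)/\bar\sigma-1|\le1/20$. Together with (A.5), this yields

$$\Big|\mathrm{SR}(s_a)-\frac{\lambda dR}{\bar\sigma}\varrho(a)\Big|\le\frac1{10}\,\frac{\lambda dR}{\bar\sigma}. \tag{A.6}$$

Since $\lambda dR/\bar\sigma\le\bar\sigma/(3600R)$, part 1 follows.

*Step 5: Information.* The Kullback–Leibler divergence between signs with means $v$ and $-v$ is $v\log\frac{1+v}{1-v}\le3v^2$ for $0\le v\le1/2$. Flip one coordinate $\theta_{j,i}$.

In Design I, the sample contains $kT/I$ affected signs on average, so the divergence is at most $3\lambda^2\kappa_1^2kT/I\le1/3$. In Design II, it contains at most one per month. By (A.4), the divergence is then at most $3T\lambda^2\mathbb E\kappa_j^2\le1/3$. In both designs, Pinsker's inequality bounds the total variation distance by $1/2$.

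Draw $\theta$ uniformly and write $\hat s=s_{\hat a}$. The total variation bound gives $\mathbb E[\hat a_{j,i}\theta_{j,i}]\le1/2$ for each coordinate, so $\mathbb E\varrho(\hat a)\le1/2$. Since $\varrho\ge-1$,

$$\mathbb P\big(\varrho(\hat a)\le0.7\big)\ge0.2/1.7>1/10 .$$

The same inequality then holds for some fixed $\theta$. On this event, (A.6) and $\varrho(\theta)=1$ imply

$$\mathrm{SR}(s_\theta)-\mathrm{SR}(\hat s)\ge\frac{\lambda dR}{10\bar\sigma}\ge c\,\frac R{\sigma_0}\min\Big\{d,\frac{\sigma_0^2}{R^2}\Big\}.$$

The lower bounds on $d$ from Step 1 complete the proof. $\square$

### A.2 Additional results

AlphaGlass replaces each characteristic by its sample rank. Sample ranks are dependent across firms, so A3 is natural for the underlying population percentiles instead. The first result transfers Theorem 2 from percentiles to ranks.

**Proposition 1 (Rank-normalized inputs).** *Assume A1 and A2. Given $z_t$, let the $x_{l,t}\in[0,1]^p$ be i.i.d. with uniform marginals. Form each sort on $s(\hat x_{l,t})$, where $\hat x_{l,t}$ contains the coordinatewise sample ranks divided by $n$. Suppose that each $s\in\mathcal S$ is $L$-Lipschitz in the maximum norm and has density at most $B$ under $Q_t$. Then Theorem 2 holds for these portfolios with $\sqrt{V/(nm)}$ replaced by*

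$$\big(1+BL\sqrt{\log(2p)}\big)\sqrt{\frac{V+\log(2b/\delta)}{nm}} .$$

*Proof.* Fix a month and a score. Let $\Delta=\max_l\|\hat x_l-x_l\|_\infty$. Let $\Delta_s$ be the uniform distance between the empirical distribution function of the $s(x_l)$ and their distribution function under $Q_t$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied given the state, yields

$$\mathbb P(\Delta_s>v)\le2e^{-2nv^2},\qquad\mathbb P(\Delta>v)\le2p\,e^{-2nv^2}.$$

Replacing $x_l$ by $\hat x_l$ can move a stock across a population breakpoint only if its score is within $L\Delta$ of that breakpoint. There are at most $n(2BL\Delta+2\Delta_s)$ such stocks. By the nesting argument for (A.2), each traded leg differs from its population counterpart in at most $n\Delta_s$ plus twice this number of stocks. Hence

$$|\pi_t(s)-\pi_t^\circ(s)|\le\frac{2R}q\,(5\Delta_s+4BL\Delta).$$

Lemma 2 therefore holds with the extra factor $1+BL\sqrt{\log(2p)}$. This factor multiplies (A.3), and the rest of the proof is unchanged. $\square$

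The second result concerns portfolio policies whose weights are functions of characteristics, as in Brandt et al. (2009).

**Proposition 2 (Portfolio policies).** *Let months be i.i.d. and assume A2 and A3. Let $\mathcal W$ be a countable class of measurable functions $w:\mathcal X\to[-1,1]$, and put $\pi_t(w)=n^{-1}\sum_lw(x_{l,t})r_{l,t}$. Then*

$$\mathbb E\sup_{w\in\mathcal W}\Big|\frac1T\sum_t\pi_t(w)-\mathbb E\pi_1(w)\Big|\le2R\,D_T+2R\,\mathbb E\sup_{w\in\mathcal W}\Big|\frac1{nT}\sum_{l,t}\xi_{l,t}w(x_{l,t})\Big| .$$

*Proof.* By monotone convergence, we may take $\mathcal W$ finite. Theorem 1 gives $\pi_t(w)=\int wh_t\,dQ_t+e_t(w)$ with $\mathbb Ee_t(w)=0$. By (F3) and Jensen's inequality, the systematic part contributes at most

$$\frac2T\,\mathbb E\int\Big|\sum_t\xi_th_tg_t\Big|\,d\nu\le\frac{2R}T\,\mathbb E\|Q_{1:T}\|=2RD_T .$$

The residual vectors $(e_t(w))_{w\in\mathcal W}$ are independent across months, and $\max_w|T^{-1}\sum_te_t(w)|$ is convex in each of them. By (3), we can replace them one month at a time by their coin-flip counterparts without lowering the expectation. This gives the second term. $\square$

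The second term is exactly twice the value of the left side when returns are independent coin flips of size $R$. It is therefore sharp within a factor of two for every class $\mathcal W$.
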